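\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title{Critical order and a series test for the boundary condition in impulse control of jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seydel's existence theorem for the quasi-variational inequality (QVI) of combined stochastic and impulse control contains a hypothesis on the boundary behaviour of the value function. We determine how far the elliptic QVI can be solved without it, for time-independent Lipschitz coefficients, square-integrable jumps, bounded continuous profits, and continuous impulse data with compact transaction sets and nonnegative costs.

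Suppose that the domain has an exterior ball at each boundary point, that the stochastic control takes $N$ values, and that under control $\beta$ the noise normal to the boundary has order at least $\alpha_\beta\in(1,2]$. If $\sum_\beta(2-\alpha_\beta)\le1$, the QVI has a bounded viscosity solution with pointwise boundary conditions. If the sum exceeds $1$, we construct L\'evy martingales of these orders, and data on the half-line, for which it has none, although each martingale is regular at the boundary. The critical order is thus $2-1/N$. On the half-line we also give, for an arbitrary compact control set, a necessary and sufficient series test for solvability with all such data.
\end{abstract}

\section{Introduction}

In combined stochastic and impulse control, a process $X$ is steered inside an open set $S\subset\R^d$ until its exit time $\tau_S$. Between interventions it follows the stochastic differential equation (SDE)
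\begin{equation}\label{SDE}
dX_t=\mu(X_{t-},\beta_t)\,dt+\sigma(X_{t-},\beta_t)\,dW_t+\int\ell(X_{t-},\beta_t,z)\,\widetilde{\mathcal N}(dz,dt).
\end{equation}
Here $W$ is a Brownian motion, $\widetilde{\mathcal N}$ is a compensated Poisson random measure with L\'evy measure $\nu$, and the control $\beta$ takes values in a compact set $B$. An impulse $\zeta\in Z(x)$ moves the state from $x$ to $\Gamma(x,\zeta)$ and adds $K(x,\zeta)\le0$ to the payoff. The controller also collects a running profit $f$ and a final profit $g$, and discounts at rate $\rho>0$.\medskip

\textbf{Quasi-variational inequality. } Dynamic programming leads to
\begin{equation}\tag{QVI}\label{QVI}
\begin{split}
\min\bigl(\rho u-\sup_{\beta\in B}\{\L^\beta u+f(\cdot,\beta)\},\ u-\M u\bigr)&=0\qquad\mbox{in }S,\\
\min(u-g,\ u-\M u)&=0\qquad\mbox{in }\R^d\setminus S,
\end{split}
\end{equation}
where, with the coefficients evaluated at $(x,\beta)$,
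\begin{align*}
\L^\beta u(x)&=\tfrac12\mathrm{tr}(\sigma\sigma^TD^2u(x))+\langle\mu,\nabla u(x)\rangle+\int u(x+\ell)-u(x)-\langle\nabla u(x),\ell\rangle\,d\nu,\\
\M u(x)&=\sup\{u(\Gamma(x,\zeta))+K(x,\zeta):\zeta\in Z(x)\}.
\end{align*}
Seydel \cite{Se} gives general existence and uniqueness theorems for (\ref{QVI}) and its parabolic version. One of his hypotheses, (E3), concerns the boundary limits of the unknown value function: along the continuation region, it has to approach $g$. He observes that this can be expected if the process is regular at $\partial S$. His sufficient condition (E1*) asks for regularity under nearly optimal controls, which are not known in advance either.

What one can check is regularity under each \emph{constant} control. For instance, by Rogozin's theorem \cite{Ro}, a real L\'evy process of unbounded variation enters both half-lines immediately. One might therefore hope to drop (E3) whenever $S$ is smooth, $B$ is finite, and every control produces normal noise of order greater than $1$.\medskip

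\textbf{Contribution. Literature. } We show that this fails, and we find the order that is needed. For $N$ controls it is $2-1/N$ (Theorem \ref{th_order}). At and above this order, (\ref{QVI}) with bounded profits is solvable in every dimension under an exterior ball condition. Below it, solvability can fail on the half-line, with constant coefficients and all other hypotheses of \cite{Se} in force. Both statements come from a series of Wiener type, which on the half-line gives a necessary and sufficient test for arbitrary compact $B$ (Theorem \ref{th_test}).

The mechanism is as follows. A martingale with rare large downward jumps drifts upwards between them. At heights far below the jump size, this drift is likely to double the height before such a jump occurs. At still smaller heights, the smaller jumps dominate the drift. So each martingale is safe only on certain windows of scales, and for order $\alpha$ these can fill a proportion close to $2-\alpha$ of the logarithmic axis. The controller escapes from the boundary if the windows of the different controls cover all small scales.

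For a single L\'evy process, regularity of the half-line was settled by Shtatland \cite{Sh}, Rogozin \cite{Ro} and Bertoin \cite{Be}; see Maller \cite{Ma} for refinements. For nonlocal Bellman equations, Barles, Chasseigne and Imbert \cite{BCI} give sufficient conditions under which Dirichlet data are attained. Barles and Topp \cite{BT} study their loss when a gradient term dominates the integral term. Bayraktar and Song \cite{BS} obtain solvability from regularity under one feedback control, provided $g$ is itself a subsolution of their minimisation problem. Gong, Mou and \'Swi\k{e}ch \cite{GMS} prove stochastic representation formulas on bounded domains. We know of no earlier necessary and sufficient test for general controlled jump-diffusions, nor of a result in which solvability depends on the number of controls.

The closest earlier work concerns large times. Durrett, Kesten and Lawler \cite{DKL} showed that a gambler who alternates between fair games of infinite variance can drive his fortune to infinity. Kesten and Lawler \cite{KL} proved that this is impossible for a deterministic schedule of two games with finite moments of orders $q_1,q_2\in(1,2)$ and $q_1+q_2>3$. Our example is a small-time relative of this phenomenon, and for $N=2$ the numerical threshold is theirs. In our setting a lower bound on the activity replaces the moment bound. The result covers adaptive controls, every $N$, the critical case and state-dependent coefficients. Existence is obtained from barriers by Perron's method \cite{CIL}, which K.~Ishii \cite{Is} applied to impulse control of diffusions.\medskip

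\textbf{Contents. } Section \ref{sec_model} states and discusses the results. Section \ref{sec_red} reduces the generator to one dimension. Section \ref{sec_ex} treats a divergent series and proves existence down to the critical order. Section \ref{sec_nonex} treats a convergent series and constructs the example. A conclusion and a technical appendix follow.\medskip

\textbf{Notation. } We write $r_n=2^{-n}$ for $n\ge0$, and $u^*$, $u_*$ for the upper and lower semicontinuous (usc, lsc) envelopes of $u$. Functions in $C_b^2$ are bounded together with their first two derivatives. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\section{Model and main results}\label{sec_model}

We work on a filtered probability space satisfying the usual conditions. The set $B$ is a non-empty compact metric space, and a control is a predictable $B$-valued process.

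\begin{ass}\label{ass}
\begin{enumerate}
\item[(A1)] \emph{Coefficients.} The function $\ell$ is Borel. The map $(x,\beta)\mapsto(\mu,\sigma,\ell)(x,\beta)$, with $\ell(x,\beta,\cdot)$ regarded as an element of $L^2(\nu;\R^d)$, is continuous, and it is Lipschitz in $x$ uniformly in $\beta$.
\item[(A2)] \emph{Data.} We have $\rho>0$, and $f,g$ are bounded and continuous. The functions $\Gamma$ and $K\le0$ are continuous. The sets $Z(x)\subset\R^d$ are non-empty, compact and Hausdorff continuous in $x$.
\end{enumerate}
\end{ass}

Condition (A1) is assumed throughout; it makes (\ref{SDE}) well posed for every control. In \cite{Se} only the jumps with $|z|<1$ are compensated, which under (A1) amounts to a Lipschitz change of $\mu$.

A \emph{test function} is a $C^2$ function of at most quadratic growth. For such $\varphi$ put
\[
F[\varphi](x)=\rho\varphi(x)-\sup_{\beta\in B}\{\L^\beta\varphi(x)+f(x,\beta)\}.
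\]
The integrand in $\L^\beta\varphi$ is $O(|\ell|^2)$, locally uniformly in $x$. Hence $\L^\beta\varphi(x)$ is continuous in $(x,\beta)$, and $F[\varphi]$ is continuous.

\begin{definition}[Viscosity solution]
A bounded function $u$ is a subsolution of (\ref{QVI}) if
\begin{enumerate}[(i)]
\item $\min(F[\varphi],u^*-\M u^*)(x)\le0$ whenever $x\in S$ and $\varphi\ge u^*$ is a test function with $\varphi(x)=u^*(x)$;
\item $\min(u^*-g,u^*-\M u^*)\le0$ at every point of $\R^d\setminus S$.
\end{enumerate}
Supersolutions are defined with $u_*$ in place of $u^*$ and all inequalities reversed. A viscosity solution is both.
\end{definition}

This is \cite[Definition 4.5]{Se} for bounded functions. Condition (ii) is imposed at every point, as it is used in the comparison proof there.\medskip

\textbf{The survival problem. } All our negative results use the data
\begin{equation}\label{data}
\rho=1,\qquad f=1,\qquad g=0,\qquad \Gamma=0,\qquad K=-1,\qquad Z=\{0\}
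\end{equation}
on $S=(0,\infty)$. An impulse then liquidates the position at a cost, and is never worthwhile. For general $S$, and $X$ without impulses, define
\[
v_0(x)=\sup_\beta\E^x\bigl[1-e^{-\tau_S}\bigr].
\]
We call $x_0\in\partial S$ \emph{uniformly regular} if $v_0(x)\to0$ as $x\to x_0$. On the half-line, $v_0$ is the value function for (\ref{data}), and uniform regularity of $0$ is condition (E3) for $v_0$.\medskip

\textbf{The critical order. } Let $e$ be a unit vector. We say that $\beta\in B$ has \emph{order at least $\alpha$} at $x_0$ in direction $e$ if
\[
\liminf_{r\downarrow0}\ r^{\alpha-2}\Bigl(|\sigma(x_0,\beta)^Te|^2+\int\langle e,\ell(x_0,\beta,z)\rangle^2\wedge r^2\,\nu(dz)\Bigr)>0 .
\]
An $\alpha$-stable component in direction $e$ gives order at least $\alpha$, and a Brownian one gives order $2$. We call $e$ an \emph{inner normal} at $x_0\in\partial S$ if, for some $R>0$, the open ball with centre $x_0-Re$ and radius $R$ is disjoint from $S$.

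\begin{theorem}[Critical order]\label{th_order}
Let $B=\{1,\dots,N\}$ and $\alpha_1,\dots,\alpha_N\in(1,2]$.
\begin{enumerate}[(i)]
\item Suppose that $\sum_\beta(2-\alpha_\beta)\le1$ and that (A1) holds. Suppose that every $x_0\in\partial S$ has an inner normal $e$ such that each $\beta$ has order at least $\alpha_\beta$ at $x_0$ in direction $e$. Then all boundary points are uniformly regular, and (\ref{QVI}) has a bounded viscosity solution for all data satisfying (A2).
\item Suppose that $\sum_\beta(2-\alpha_\beta)>1$, and let $d=1$, $S=(0,\infty)$. There are coefficients, independent of $x$ and satisfying (A1), such that each $\beta$ has order at least $\alpha_\beta$, but $0$ is not uniformly regular, and (\ref{QVI}) with the data (\ref{data}) has no bounded viscosity solution.

Under the constant control $\beta$, the process $X$ is a Brownian motion if $\alpha_\beta=2$. Otherwise it is a pure-jump L\'evy martingale with L\'evy density $\pi_\beta$ supported in $[-1,1]$, and for some $\gamma>0$
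\begin{equation}\label{density}
1\le|z|^{1+\alpha_\beta}\pi_\beta(z)\le1+\log^\gamma(1/|z|),\qquad0<|z|\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{The series test. } A \emph{triplet} is an element $\theta=(b,s,\xi)$ of the Hilbert space $\R\times\R\times L^2(\nu)$. We associate with it
\begin{align*}
L_\theta u(y)&=bu'(y)+\tfrac12s^2u''(y)+\int u(y+\xi)-u(y)-\xi u'(y)\,d\nu,\\
k_\theta(r)&=\nu(\xi\le-r),\qquad\qquad U_\theta(r)=s^2+\int\xi^2\wedge r^2\,d\nu,\\
\Phi_\theta(r)&=1+\frac br-\frac{s^2}{2r^2}+\int(1-e^{-\xi/r})1_{\xi>-r}-\frac\xi r\,d\nu .
\end{align*}
At height $r$ above the boundary, $k_\theta(r)$ is the rate of fatal jumps, and $\Phi_\theta(r)^+$ measures the rate of escape to greater heights. The function $U_\theta$ is the usual truncated second moment, cf.\ Pruitt \cite{Pr}.

\begin{definition}[Weights]\label{def_weights}
Let $\T_0\supset\T_1\supset\dots$ be non-empty sets of triplets. Their weights $c_0,c_1,\dots$ are defined recursively: $c_n$ is the largest number in $[0,1]$ such that
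\begin{equation}\label{weights}
\sum_{j=0}^nc_j\,\Phi_\theta(r_j)^+\le k_\theta(r_n)\qquad\mbox{for all }\theta\in\T_n .
\end{equation}
\end{definition}

The value $c_n=0$ always satisfies (\ref{weights}), since $\T_n\subset\T_{n-1}$ and $k_\theta(r_n)\ge k_\theta(r_{n-1})$.

\begin{theorem}[Series test]\label{th_test}
Let $d=1$ and $S=(0,\infty)$, let $B$ be compact, and assume (A1). Put $\theta^\beta=(\mu(0,\beta),|\sigma(0,\beta)|,\ell(0,\beta,\cdot))$, and let $(c_n)$ be the weights of the constant sequence $\T_n=\{\theta^\beta:\beta\in B\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item $\sum_nc_n=\infty$;
\item $0$ is uniformly regular;
\item (\ref{QVI}) has a bounded viscosity solution for all data satisfying (A2);
\item (\ref{QVI}) has a bounded viscosity solution for the data (\ref{data}).
\end{enumerate}
If $B$ is finite, these conditions hold whenever
\begin{equation}\label{product}
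\int_0^1\prod_{\beta\in B}U_{\theta^\beta}(r)\,\frac{dr}{r^2}=\infty .
\end{equation}
\end{theorem}

Theorem \ref{th_order} is proved in Sections \ref{sub_finite} and \ref{sub_example}, and Theorem \ref{th_test} in Section \ref{sub_test}.\medskip

\textbf{Discussion of the results. } For a single control, (\ref{product}) says that the L\'evy process has unbounded variation, so Rogozin's theorem is a special case. For a single control we also have $c_n=(k(r_n)-k(r_{n-1}))/\Phi(r_n)$ whenever $c_{n-1},c_n<1$. The series is then a discrete relative of Bertoin's integral \cite{Be}.

Let $N\ge2$, and take all orders equal to $\alpha$ with $2-\frac1{N-1}<\alpha<2-\frac1N$. The QVI of Theorem \ref{th_order}~(ii) has no bounded solution, but by part (i) it becomes solvable when any one control is removed. Solvability therefore cannot be decided by testing subfamilies of bounded size.

When all $\alpha_\beta<2$, the example satisfies the other hypotheses of \cite{Se}. The coefficients are constant, with $\ell(x,\beta,z)=z_\beta$, so the set of jumps with $|z|<\delta$ is $(-\delta,\delta)$ for every $\beta$. For large $C$, the function $C+x^2$ is a strict supersolution. Condition (E4) asks for an auxiliary constant control that leaves a given ball in a short time $t$ at least as often as any admissible control. By Doob's inequality the latter probability is $O(t)$, so a large multiple of one of the martingales will do. The non-existence statement does not depend on which class of controls is admitted.

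Since $\tau_S\wedge T\asymp1-e^{-\tau_S}$ for fixed $T>0$, the finite-horizon survival value also fails to vanish at the boundary in this example. Our existence statements concern only the elliptic QVI with bounded profits, and we do not identify the solution with the value function for general data. If the hypotheses of the comparison theorem \cite[Theorem 5.11]{Se} hold as well, the solution is unique and continuous.

\section{Reduction to one dimension}\label{sec_red}

\textbf{Height functions. } Fix $x_0\in\partial S$. A \emph{height function} is an $h\in C^3(\R^d)$, with bounded derivatives of orders one to three, such that $h(x_0)=0$ and $h>0$ on $S$. On the half-line we always use $h(x)=x$. Define
\[
\theta(x,\beta)=\bigl(\L^\beta h(x),\ |\sigma(x,\beta)^T\nabla h(x)|,\ h(x+\ell(x,\beta,\cdot))-h(x)\bigr).
\]
The chain rule gives
\begin{equation}\label{chain}
\L^\beta(u\circ h)(x)=L_{\theta(x,\beta)}u(h(x)),\qquad u\in C_b^2(\R).
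\end{equation}
For $x$ in a bounded set, and uniformly in $\beta$,
\begin{equation}\label{lip}
\|\theta(x,\beta)-\theta(x_0,\beta)\|\le C|x-x_0| .
\end{equation}
Indeed, $h(x+l)-h(x)$ has $x$-gradient $O(|l|)$ and bounded $l$-gradient. After subtraction of $\langle\nabla h(x),l\rangle$, these gradients are $O(|l|^2)$ and $O(|l|)$. So (\ref{lip}) follows from (A1) and the Cauchy--Schwarz inequality.

The \emph{weights of $h$} are the weights of the sets
\begin{equation}\label{Tn}
\T_n=\{\theta(x,\beta):x\in S,\ h(x)<r_n,\ \beta\in B\}.
\end{equation}

\textbf{Summable weights. } A convergent series provides a favourable triplet at every small scale.

\begin{lemma}\label{lem_witness}
Suppose that the weights of $(\T_n)$ are summable. Then there are a summable sequence $\hat c_j\ge0$ and, for all large $n$, triplets $\theta_n\in\T_n$ with
\begin{equation}\label{W}
\Phi_{\theta_n}(r_n)>0,\qquad k_{\theta_n}(r_n)\le\sum_{j=0}^n\hat c_j\,\Phi_{\theta_n}(r_j)^+ .
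\end{equation}
\end{lemma}

\textbf{Proof: } Put $\hat c_j=c_j+2^{-j}$. For large $n$ we have $\hat c_n\le1$. By maximality of $c_n$, some $\theta_n\in\T_n$ violates (\ref{weights}) when $c_n$ is replaced by $\hat c_n$. This forces both inequalities. \eop

\section{Existence}\label{sec_ex}

We say that $x_0\in\partial S$ \emph{admits barriers} if for every $\eps>0$ there is a $w\in C_b^2(\R^d)$ with
\[
w\ge0,\qquad w(x_0)<\eps,\qquad w-\L^\beta w\ge1\quad\mbox{in $S$ for all }\beta\in B .
\]
Dynkin's formula for $e^{-t}w(X_t)$ gives $v_0\le w$. Such a point is therefore uniformly regular.

\subsection{Barriers}

\begin{proposition}\label{prop_barrier}
If the weights of a height function at $x_0$ satisfy $\sum_nc_n=\infty$, then $x_0$ admits barriers.
\end{proposition}

\textbf{Proof: } Choose a concave $G\in C^2(\R)$ that is the identity on $(-\infty,0]$ and constant on $[1/3,\infty)$. Put $\phi(y)=G(1-e^{-y})$. Then $\phi$ is nondecreasing, and equals a constant $\phi_\infty>0$ on $[1/2,\infty)$. For $y\ge0$ and $z\in(-\infty,\infty]$, concavity of $G$ gives
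\begin{equation}\label{cap}
\phi(y+z)-\phi(y)\le\phi'(y)(1-e^{-z}),\qquad\phi''(y)\le-\phi'(y),\qquad0\le\phi'(y)\le1 .
\end{equation}
Since $1-e^{-y}\ge2y$ on $[-1,0]$, we also have
\begin{equation}\label{four}
\sum_{j:\ r_j\ge|z|}(1-e^{-z/r_j})\ge-4\qquad\mbox{for }z<0 .
\end{equation}

Fix an integer $q\ge0$. For $0\le n\le q$ let
\[
V_n(y)=5+\sum_{j\le n}c_j\phi(y/r_j)+\phi_\infty\sum_{n<j\le q}c_j,\qquad\overline V=5+\phi_\infty\sum_{j\le q}c_j .
\]
Then $V_q\le V_n\le\overline V$, and $V_n\ge1$ on $[-r_n,\infty)$ by (\ref{four}). Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-r_q/2]$. Put $V=\chi V_q$. Then $V\in C_b^2$, $0\le V\le\overline V$, and $V\le V_n$ on $[-r_n,\infty)$.

Let $x\in S$, $\beta\in B$, $y=h(x)$ and $\theta=\theta(x,\beta)$. We claim that
\begin{equation}\label{claim}
L_\theta V(y)+\overline V-V(y)\le0 .
\end{equation}
If $y\ge1/2$, then $V$ takes its maximum $\overline V$ at $y$, and (\ref{claim}) is clear. Otherwise let $n\le q$ be the largest index with $y<r_n/2$. Then $\theta\in\T_n$ and $V(y)=V_n(y)\ge5$. Put $a_j=c_j\phi'(y/r_j)\in[0,c_j]$. As $V_n$ touches $V$ from above at $y$, (\ref{cap}) yields
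\[
V'(y)=\sum_{j\le n}\frac{a_j}{r_j},\qquad V''(y)\le-\sum_{j\le n}\frac{a_j}{r_j^2},\qquad\overline V-V(y)\le\sum_{j\le n}a_j .
\]
Moreover, for every real $z$,
\[
V(y+z)-V(y)\le\sum_{j\le n}a_j(1-e^{-z/r_j})1_{z>-r_j}-1_{z\le-r_n}.
\]
For $z>-r_n$ this follows from $V\le V_n$ and (\ref{cap}). For $z\le-r_n$ we have $V(y+z)=0$. The left side is then at most $-5$, and the right side is at least $-5$ by (\ref{four}). Together these estimates give
\[
L_\theta V(y)+\overline V-V(y)\le\sum_{j\le n}a_j\Phi_\theta(r_j)-k_\theta(r_n),
\]
which is nonpositive by (\ref{weights}). This proves (\ref{claim}).

By (\ref{chain}), the function $w=(V\circ h)/\overline V$ satisfies $w-\L^\beta w\ge1$ in $S$. Finally, $w(x_0)=5/\overline V\to0$ as $q\to\infty$. \eop

\subsection{Perron's method}

Under (A2), the operator $\M$ is monotone, and it maps bounded usc (lsc) functions to usc (lsc) functions \cite[Lemma 4.3]{Se}.

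\begin{proposition}\label{prop_perron}
If every point of $\partial S$ admits barriers, then (\ref{QVI}) has a bounded viscosity solution for all data satisfying (A2).
\end{proposition}

\textbf{Proof: } Let $C_0=\max(\|f\|_\infty/\rho,\|g\|_\infty)$, and let $\U$ be the set of usc subsolutions $u$ with $|u|\le C_0$. It contains the constant $-C_0$. Put $v=\sup\U$.

If test functions satisfy $\varphi\ge\psi$ with equality at $x$, then $F[\varphi](x)\le F[\psi](x)$. With the monotonicity of $\M$, this gives a \emph{gluing rule}. Let $u\in\U$, and let $\psi\le C_0$ be a test function with $F[\psi]\le0$ on $\{\psi>u\}\cap S$ and $\psi\le g$ on $\{\psi>u\}\setminus S$. Then $\max(u,\psi)\in\U$, and so $v\ge\psi$.

\textbf{Step 1: the boundary. } Let $x_0\in\partial S$, let $O$ be an open ball around $x_0$, and let $\eps>0$. There is a nonnegative $\Psi\in C_b^2$ with
\[
\Psi(x_0)<\eps,\qquad\{\Psi\le2C_0\}\subset O,\qquad\L^\beta\Psi\le-2\rho C_0-1\ \mbox{ on }S\cap\{\Psi\le2C_0\}
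\]
for all $\beta$. To see this, take a nonnegative $\chi\in C_b^2$ with $\chi(x_0)=0$ and $\chi>2C_0$ outside $O$. Set $\Psi=\chi+C_1w$, where $C_1=2C_0+2\rho C_0+1+\sup_{O\times B}|\L^\beta\chi|$ and $w$ is a barrier with $w(x_0)<\eps/C_1$.

Let $\gamma>\max(g,\M v^*)(x_0)$. By upper semicontinuity we can choose $O$ with $\max(g,\M v^*)<\gamma$ on $O$. Suppose that $u-\gamma-\Psi$ is positive somewhere, for some $u\in\U$. It then has a positive global maximum at a point $x$ with $\Psi(x)\le2C_0$. There $u>\max(g,\M u)$. Hence $x\in S$ and $F[\varphi](x)\le0$, where $\varphi=\Psi+u(x)-\Psi(x)$. But the properties of $\Psi$ give $F[\varphi](x)\ge1$. Thus $v^*\le\gamma+\Psi$, and we conclude that
\[
v^*(x_0)\le\max(g,\M v^*)(x_0).
\]

Next let $\gamma<g(x_0)$, and choose $O$ with $g>\gamma$ on $O$. The gluing rule applies to $u=-C_0$ and $\psi=\gamma-\Psi$. It gives $v_*(x_0)\ge\gamma-\eps$. Hence $v_*(x_0)\ge g(x_0)$.

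\textbf{Step 2: $v$ is a subsolution. } Outside $S$, $v$ is bounded by the usc function $\max(g,\M v^*)$. Together with Step 1, this gives the condition on $\R^d\setminus S$.

Let $\varphi$ touch $v^*$ from above at $x\in S$, and suppose that $v^*(x)>\M v^*(x)$. Put $\omega(y)=|y-x|^2/(1+|y-x|^2)$, and fix $\eps>0$. Choose $u_i\in\U$ and $x_i\to x$ with $u_i(x_i)\to v^*(x)$. Since $u_i\le\varphi$, for large $i$ the function $u_i-\varphi-\eps\omega$ has a global maximum $t_i$ at a point $y_i$, with $t_i\to0$ and $y_i\to x$. Then $u_i(y_i)\to v^*(x)$, so eventually $u_i(y_i)>\M v^*(y_i)\ge\M u_i(y_i)$. Consequently $F[\varphi+\eps\omega+t_i](y_i)\le0$. Letting $i\to\infty$ and $\eps\to0$ gives $F[\varphi](x)\le0$. Thus $v^*\in\U$, and $v=v^*$.

\textbf{Step 3: $v$ is a supersolution. } If $v(x)<\M v(x)$, then raising $v$ to $\M v(x)\le C_0$ at the single point $x$ produces a larger element of $\U$. Hence $v\ge\M v$, and so $v_*\ge\M v_*$. In the same way $v\ge g$ outside $S$. With Step 1, we get $v_*\ge g$ outside $S$.

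Suppose that $\varphi$ touches $v_*$ from below at $x\in S$ and that $F[\varphi](x)<0$. Then $\varphi(x)<C_0$, since otherwise $x$ maximises $\varphi$ and $F[\varphi](x)\ge0$. Choose $\eps>0$ with $F[\varphi-\eps\omega](x)<0$, and put $\psi=\varphi-\eps\omega+\eta$. The set $\{\psi>v\}$ lies in $\{\omega<\eta/\eps\}$, so the gluing rule applies to $v$ and $\psi$ for small $\eta>0$. It gives $v_*(x)\ge\varphi(x)+\eta$, a contradiction. \eop

\subsection{Finitely many controls}\label{sub_finite}

\begin{proposition}\label{prop_product}
Let the triplets $\theta^1,\dots,\theta^N$ satisfy (\ref{product}), and let $(\T_n)$ be as in Definition \ref{def_weights}. Assume one of the following:
\begin{enumerate}[(a)]
\item $\T_n=\{\theta^1,\dots,\theta^N\}$ for all $n$.
\item Every element of $\T_n$ is within distance $C\sqrt{r_n}$ of some $\theta^\beta$. Moreover, for some $\alpha>1$ we have $U_{\theta^\beta}(r)\ge cr^{2-\alpha}$ for all $\beta$ and $r\le1$.
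\end{enumerate}
Then the weights of $(\T_n)$ satisfy $\sum_nc_n=\infty$.
\end{proposition}

\textbf{Proof: } For a triplet $\theta$, define the nonincreasing functions
\[
m_\theta(r)=1+\int_r^\infty k_\theta(t)\,dt,\qquad M_\theta(r)=1+\int_r^\infty\frac{U_\theta(t)}{t^2}\,dt,\qquad p_\theta(r)=1+\int_{\xi\le-r}|\xi|\,d\nu .
\]
We abbreviate the index $\theta^\beta$ to $\beta$. Since $t^2k_\theta(t)\le U_\theta(t)$ and $U_\theta$ is nondecreasing,
\begin{equation}\label{mono}
m_\theta\le M_\theta,\qquad U_\theta(r)\le rM_\theta(r),\qquad rM_\theta(r)=r+\int_1^\infty\frac{U_\theta(rt)}{t^2}\,dt\ \mbox{ is increasing.}
\end{equation}
By Fubini's theorem, $M_\theta(r)\le1+s^2/r+2\int(\xi^2/r)\wedge|\xi|\,d\nu$. We also have $z-1+e^{-z}\ge\frac13(z^2\wedge|z|)$ for real $z$. These two facts give
\begin{equation}\label{PhiM}
r\Phi_\theta(r)+\tfrac16M_\theta(r)\le(2+|b|)\,p_\theta(r),\qquad0<r\le1 .
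\end{equation}
Suppose that $\sum c_n<\infty$. We shall show that the integral in (\ref{product}) is finite.

\textbf{Step 1. } We claim that there are $C_1\ge1$, a summable sequence $\eta_n\ge0$ and indices $\beta_n$ such that, for large $n$,
\begin{equation}\label{good}
M_{\beta_n}(r_n)\le C_1m_{\beta_n}(r_n),\qquad r_nk_{\beta_n}(r_n)\le\eta_nm_{\beta_n}(r_n).
\end{equation}
Take $\theta=\theta_n$ from Lemma \ref{lem_witness}, and write $r=r_n$. These triplets form a bounded set. So (\ref{W}) and (\ref{PhiM}) give
\[
M_\theta(r)\le Cp_\theta(r),\qquad rk_\theta(r)\le\eps_np_\theta(r),\qquad\mbox{where }\ \eps_n=C\sum_{j\le n}\hat c_j2^{j-n}.
\]
The sequence $(\eps_n)$ is summable. Note that $m_\theta(t)=1+\int(-\xi-t)^+d\nu$. Hence $p_\theta(r)\le m_\theta(3r)+3rk_\theta(r)$, and so $p_\theta(r)\le2m_\theta(3r)$ for large $n$.

Choose $\beta$ with $\Delta:=\|\theta-\theta^\beta\|\le C\sqrt r$, and with $\Delta=0$ in case (a). From
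\[
(-\xi-3r)^+\le(-\xi^\beta-2r)^++|\xi-\xi^\beta|^2/r
\]
and $m_\beta\ge1$ we get $p_\theta(r)\le Cm_\beta(2r)$. Lemma \ref{lem_pert}~(i) now yields
\begin{align*}
M_\beta(2r)&\le2M_\theta(r)+2\Delta^2/r\le Cm_\beta(2r),\\
rk_\beta(2r)&\le rk_\theta(r)+\Delta^2/r\le C\eps_nm_\beta(2r)+\Delta^2/r .
\end{align*}
In case (b), (\ref{mono}) gives $M_\beta(2r)\ge cr^{1-\alpha}$. Therefore $\Delta^2/r\le Cr^{\alpha-1}m_\beta(2r)$, and $(r_n^{\alpha-1})$ is summable. As $2r=r_{n-1}$, the claim follows after shifting the index.

\textbf{Step 2. } Put $C_2=2C_1$, and fix a power of two $\Lambda\ge2C_2^2$. Choose $n_0$ such that (\ref{good}) and $\Lambda^2\eta_n<1$ hold for $n\ge n_0$, and $\prod_{n\ge n_0}(1-\Lambda^2\eta_n)\ge1/2$. Let
\[
J_\beta=\bigcup\bigl\{[r_n,\Lambda^2r_n]:n\ge n_0,\ \beta_n=\beta\bigr\}.
\]
If $\beta_n=\beta$, then $m_\beta(\Lambda^2r_n)\ge(1-\Lambda^2\eta_n)m_\beta(r_n)$ by (\ref{good}). Thus the total decrease of $\log m_\beta$ on $J_\beta$ is at most $\log2$.

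Let $[a,a']\subset J_\beta$, and pick $n\ge n_0$ with $\beta_n=\beta$ and $a\in[r_n,\Lambda^2r_n]$. Then
\begin{equation}\label{flat}
M_\beta(a)\le M_\beta(r_n)\le C_1m_\beta(r_n)\le2C_1m_\beta(a')\le C_2M_\beta(a').
\end{equation}
Put $P(r)=r^{N-1}\prod_{\gamma=1}^NM_\gamma(r)$. By (\ref{mono}) and (\ref{flat}),
\begin{equation}\label{piece}
\int_a^{a'}\prod_\gamma U_\gamma(r)\,\frac{dr}{r^2}\le M_\beta(a)\prod_{\gamma\ne\beta}a'M_\gamma(a')\le C_2P(a').
\end{equation}
If some $J_\beta$ contains an interval $(0,a']$, we let $a\to0$ and are done.

\textbf{Step 3. } Otherwise, every component of every $J_\beta$ has a left endpoint $r_n$ with $n\ge n_0$. Let $a_1$ be such an endpoint, belonging to $J_{\gamma_1}$. Given $a_i$, write $a_i/\Lambda=r_n$ and set $\gamma_{i+1}=\beta_n$. Then $[a_i/\Lambda,\Lambda a_i]\subset J_{\gamma_{i+1}}$. Let $a_{i+1}\le a_i/\Lambda$ be the left endpoint of the component containing this interval. Since $a_i$ is interior to $J_{\gamma_{i+1}}$ but not to $J_{\gamma_i}$, consecutive indices $\gamma_i$ differ.

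Write $P(r)=M_{\gamma_{i+1}}(r)\prod_{\gamma\ne\gamma_{i+1}}rM_\gamma(r)$, and pass from $r=a_i$ to $r=a_{i+1}$. By (\ref{flat}), the first factor grows at most by the factor $C_2$. By (\ref{mono}), the other factors do not grow. One of them has index $\gamma=\gamma_{i+2}$, and $[a_{i+1},\Lambda a_{i+1}]\subset J_\gamma$. For this index,
\[
a_{i+1}M_\gamma(a_{i+1})\le\frac{C_2}\Lambda\,\Lambda a_{i+1}M_\gamma(\Lambda a_{i+1})\le\frac{C_2}\Lambda\,a_iM_\gamma(a_i).
\]
Thus $P(a_{i+1})\le C_2^2\Lambda^{-1}P(a_i)\le P(a_i)/2$. Summing (\ref{piece}) over the intervals $[a_{i+1},a_i]$ shows that the integral in (\ref{product}) is finite. \eop

\textbf{Proof of Theorem \ref{th_order} (i): } Fix $x_0\in\partial S$, with inner normal $e$ and radius $R$. Put
\[
h_0(x)=\langle e,x-x_0\rangle+|x-x_0|^2/R .
\]
On $S$ we have $|x-x_0+Re|\ge R$, and hence $h_0(x)\ge|x-x_0|^2/(2R)>0$. Let $h=\kappa\circ h_0$, where $\kappa$ is smooth, nondecreasing, the identity on $(-\infty,1]$ and constant on $[2,\infty)$. This is a height function.

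If $x\in S$ and $h(x)<r_n$, then $|x-x_0|\le\sqrt{2Rr_n}$. By (\ref{lip}), every element of the set (\ref{Tn}) is within distance $C\sqrt{r_n}$ of some $\theta^\beta:=\theta(x_0,\beta)$.

We have $\nabla h(x_0)=e$ and $|\xi^\beta-\langle e,\ell\rangle|\le C|\ell|^2$, where $\ell=\ell(x_0,\beta,\cdot)$. Therefore
\[
\langle e,\ell\rangle^2\wedge r^2\le2\bigl((\xi^\beta)^2\wedge r^2\bigr)+Cr|\ell|^2 .
\]
It follows that $U_{\theta^\beta}(r)\ge cr^{2-\alpha_\beta}-Cr$ for small $r$. As $\alpha_\beta>1$ and $U_{\theta^\beta}$ is monotone, $U_{\theta^\beta}(r)\ge cr^{2-\alpha_\beta}$ for all $r\le1$. The product of these functions is at least $cr$, so (\ref{product}) holds. Now apply Propositions \ref{prop_product}~(b), \ref{prop_barrier} and \ref{prop_perron}. \eop

\section{Non-existence}\label{sec_nonex}

In this section $d=1$, $S=(0,\infty)$, and $\theta^\beta=\theta(0,\beta)$.

\subsection{Escape from the boundary}

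\begin{proposition}\label{prop_escape}
Let $\hat c_j\ge0$ be summable. Suppose that for all $n\ge n_0$ there are triplets $\theta_n$ satisfying (\ref{W}), and $\beta_n\in B$ with $\|\theta_n-\theta^{\beta_n}\|\le Cr_n$. Then $\liminf_{x\downarrow0}v_0(x)>0$, and (\ref{QVI}) with the data (\ref{data}) has no bounded viscosity solution.
\end{proposition}

The proof rests on the following family of smooth subsolutions.

\begin{lemma}\label{lem_sub}
Under these hypotheses there are $\Lambda\ge4$, $\eps>0$ and $\delta\in(0,\Lambda r_{n_0}]$ with the following property, where $I_n=(\Lambda r_n,8\Lambda r_n)$. For each $x\in(0,\delta/2)$ there are $\eta\in(0,x)$ and $\psi\in C_b^2(\R)$ such that
\[
\psi(x)\ge\eps,\qquad\psi\le0\ \mbox{ outside }(\eta,\delta),\qquad\psi-\L^{\beta_n}\psi\le1\ \mbox{ on }I_n\cap(\eta,\delta)\mbox{ for }n\ge n_0 .
\]
\end{lemma}

\textbf{Proof: } We may assume $n_0\ge1$.

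\textbf{Step 1. } Let $(a_j)_{j\ge0}$ have finite sum $|a|$ and satisfy
\begin{equation}\label{slow}
a_j\ge\hat c_j,\qquad2^{-1/2}a_j\le a_{j+1}\le2^{1/2}a_j .
\end{equation}
Put $V(y)=\sum_ja_j(1-e^{-y/r_j})^+$. This function is continuous, nondecreasing, bounded by $|a|$ and smooth on $(0,\infty)$. We shall find constants $\Lambda\ge4$ and $c_*,C_*>0$, independent of $(a_j)$, such that
\begin{equation}\label{lower}
\L^{\beta_n}V(y)\ge(c_*-C_*V(y))\,k_{\theta_n}(r_n)-C_*|a|,\qquad y\in I_n,\quad n\ge n_0 .
\end{equation}

Write $r=r_n$, $\theta=\theta_n=(b,s,\xi)$, $k=k_\theta(r)$, $t=y/r$ and $\lambda_j=r/r_j$. Define
\begin{align*}
H&=r^{-2}U_\theta(r)-k=r^{-2}\Bigl(s^2+\int_{\xi>-r}\xi^2\wedge r^2\,d\nu\Bigr),\\
\Phi_j&=1+\frac b{r_j}-\frac{s^2}{2r_j^2}+\int(1-e^{-\xi/r_j})1_{\xi>-r}-\frac\xi{r_j}\,d\nu .
\end{align*}
Here the jumps are cut at $-r$ for every $j$. We have $\Phi_n=\Phi_\theta(r)>0$. With $\lambda=\lambda_j$ and $D_\lambda(z)=1-e^{-\lambda z}-\lambda(1-e^{-z})$,
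\[
\Phi_j=\lambda\Phi_n+(1-\lambda)+(\lambda-\lambda^2)\frac{s^2}{2r^2}+\int_{\xi>-r}D_\lambda(\xi/r)\,d\nu .
\]
For $\lambda\le1$ we have $D_\lambda\ge0$, by concavity in $\lambda$. Also $D_{1/2}(z)=\frac12(1-e^{-z/2})^2\ge(z^2\wedge1)/16$. For $\lambda\ge2$ and $z>-1$ we have $|D_\lambda(z)|\le\lambda^2e^\lambda(z^2\wedge1)$, using Taylor's formula when $|z|\le1$. Finally, $\Phi_j\ge\Phi_\theta(r_j)$ for $j\le n$, because only negative terms have been removed. We obtain
\begin{equation}\label{three}
\Phi_j\ge\Phi_\theta(r_j)^+\ \ (j\le n),\qquad\Phi_{n-1}\ge\frac{1+H}{16},\qquad\Phi_j\ge-\lambda_j^2e^{\lambda_j}(1+H)\ \ (j>n).
\end{equation}

Fix $\Lambda\ge4$ such that $\sum_{\lambda=2,4,8,\dots}\lambda^3e^{-(t-1)\lambda}\le e^{-t/2}/64$ for all $t\ge\Lambda$. Consider
\[
\Sigma=\sum_ja_je^{-t\lambda_j}\Phi_j .
\]
For $j>n$ we have $a_j\le\lambda_ja_{n-1}$. These terms therefore contribute at least $-a_{n-1}e^{-t/2}(1+H)/64$. The terms with $j\le n$ are nonnegative. Half of their sum is at least $a_{n-1}e^{-t/2}(1+H)/32$ by (\ref{three}). The other half is at least $e^{-8\Lambda}k/2$ by (\ref{three}) and (\ref{W}). With $c_*=e^{-8\Lambda}/128$, this gives
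\begin{equation}\label{Sigma}
\Sigma\ge c_*(k+a_nH).
\end{equation}

\textbf{Step 2. } We pass to the actual triplet $\theta'=\theta(y,\beta_n)$, which satisfies $\|\theta'-\theta\|\le Cr$. Choose a nondecreasing $\kappa\in C^2(\R)$ that is the identity on $[y-2r,\infty)$, with $\kappa\ge y-3r\ge r$, $\kappa'\le1$ and $|\kappa''|\le C/r$. Put $\tilde V=V\circ\kappa$. By (\ref{slow}), on $[r,\infty)$,
\[
r|V'|+r^2|V''|\le\sum_ja_j(\lambda_j+\lambda_j^2)e^{-\lambda_j}\le Ca_n .
\]
Hence $r|\tilde V'|+r^2|\tilde V''|\le Ca_n$ on $\R$. The functions $V$ and $\tilde V$ agree on $[y-2r,\infty)$, and both take values in $[0,V(y)]$ to the left of $y$. Lemma \ref{lem_pert} gives
\begin{align*}
\L^{\beta_n}V(y)&\ge L_{\theta'}\tilde V(y)-V(y)k_{\theta'}(2r)\\
&\ge L_\theta\tilde V(y)-Ca_n\bigl(1+\sqrt{H+k}\bigr)-V(y)(k+C).
\end{align*}
On $\{\xi>-r\}$ we have $\tilde V(y+\xi)-\tilde V(y)=\sum_ja_je^{-t\lambda_j}(1-e^{-\xi/r_j})$. On $\{\xi\le-r\}$ this difference is at least $-V(y)$. Termwise integration is justified because $\sum_ja_j\lambda_j^2e^{-(t-1)\lambda_j}<\infty$, and it shows that
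\[
L_\theta\tilde V(y)\ge\Sigma-|a|-V(y)k .
\]
Now $Ca_n\sqrt H\le c_*a_nH+C'a_n$. Since $a_n\le2V(y)$, we also have $a_n\sqrt k\le|a|+2V(y)k$. Together with (\ref{Sigma}), these estimates prove (\ref{lower}).

\textbf{Step 3. } Let $\eps_1=c_*/(12C_*)$. For an integer $q\ge0$ set
\[
\bar a_j=\sum_i\hat c_i2^{-|i-j|/2},\qquad a_j=\bar a_j+\eps_12^{-|j-q|/2}.
\]
This sequence satisfies (\ref{slow}). As $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we have $|a|\le A:=6\sum_i\hat c_i+6\eps_1$. Choose $\delta\le\Lambda r_{n_0}$ with $\sum_j\bar a_j(1-e^{-\delta/r_j})\le6\eps_1$. Then, whatever $q$ is, $V\le c_*/C_*$ on $(0,\delta)$. By (\ref{lower}),
\[
\L^{\beta_n}V\ge-C_*A\qquad\mbox{on }I_n\cap(0,\delta).
\]

Given $x$, choose $q$ with $r_q\le x$, so that $V(x)\ge\eps_1/2$. Then choose $\eta\in(0,x)$ with $V(\eta)\le\eps_1/4$. Let $\hat V\ge V$ be a nondecreasing $C_b^2$ function that equals $V$ on $[\eta,\infty)$. On $(\eta,\infty)$ we have $\L^\beta\hat V\ge\L^\beta V$.

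Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$. Put
\[
C_1=A\Bigl(1+C_*+\sup_{[0,\delta]\times B}|\L^\beta\chi|\Bigr),\qquad\psi=\frac{\hat V-\eps_1/4-A\chi}{C_1}.
\]
This function has the required properties with $\eps=\eps_1/(4C_1)$, which does not depend on $x$. \eop

\textbf{Proof of Proposition \ref{prop_escape}: } Fix $x\in(0,\delta/2)$, and take $\eta$ and $\psi$ from the lemma.

We first construct a control. Start at $x$ at time $T_0=0$. As long as $X_{T_i}\in(\eta,\delta)$, choose $n$ with $2\Lambda r_n\le X_{T_i}<4\Lambda r_n$. Use $\beta_n$ on $(T_i,T_{i+1}]$, where $T_{i+1}$ is the next exit time from $I_n\cap(\eta,\delta)$. After the last $T_i$, or after their limit, use a fixed control. A step that ends inside $(\eta,\delta)$ moves $X$ by at least $\Lambda r_n\ge\eta/4$. Since $X$ is c\`adl\`ag, the $T_i$ have no finite accumulation point. Let $T\le\tau_S$ be the exit time from $(\eta,\delta)$. Dynkin's formula gives
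\[
\eps\le\psi(x)\le\E^x[1-e^{-T}]+\E^x[e^{-T}\psi(X_T)1_{T<\infty}]\le v_0(x).
\]

Now suppose that $u$ is a bounded viscosity solution for the data (\ref{data}). Since $u^*(0)-\M u^*(0)=1$, the subsolution condition gives $u^*(0)\le0$. The supersolution condition gives $u_*\ge0$ on $(-\infty,0]$.

In fact $u_*\ge0$ everywhere. Let $\omega(y)=\log(1+y^2)$. By (A1) and concavity of the logarithm, $\L^\beta\omega\le C$. If $u_*$ took a negative value, then for small $t>0$ the function $u_*+t\omega$ would have a negative minimum at some $y\in S$. The supersolution inequality there gives $u_*(y)\ge1-Ct>0$, which is impossible.

Suppose next that $u_*-\psi$ takes a negative value. It then has a negative global minimum $t_0$ at a point $y\in(\eta,\delta)$, and $y\in I_n$ for some $n\ge n_0$. This gives the contradiction
\[
0\le F[\psi+t_0](y)\le t_0+\psi(y)-\L^{\beta_n}\psi(y)-1<0 .
\]
Hence $u(x)\ge\eps$ for every $x\in(0,\delta/2)$, contrary to $u^*(0)\le0$. \eop

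\subsection{The series test}\label{sub_test}

\textbf{Proof of Theorem \ref{th_test}: } Clearly (c) implies (d). If (a) fails, then Lemma \ref{lem_witness} and Proposition \ref{prop_escape} show that (b) and (d) fail.

Assume (a), and consider first the SDE with coefficients frozen at $x=0$. Its sets (\ref{Tn}) all equal $\{\theta^\beta:\beta\in B\}$. By Proposition \ref{prop_barrier}, $0$ is uniformly regular for the frozen SDE.

Now take the sets (\ref{Tn}) of the original SDE. Each element of $\T_n$ is within distance $Cr_n$ of some $\theta^\beta$. If their weights were summable, Lemma \ref{lem_witness} would supply the hypotheses of Proposition \ref{prop_escape} for the \emph{frozen} SDE, a contradiction. So $0$ admits barriers for the original SDE. This gives (b), and Proposition \ref{prop_perron} gives (c).

The last assertion is Proposition \ref{prop_product}~(a). \eop

\subsection{The example below the critical order}\label{sub_example}

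\textbf{Proof of Theorem \ref{th_order} (ii): } Controls with $\alpha_\beta=2$ are given $\mu=0$, $\sigma=1$, $\ell=0$, and will never be used. We may thus assume that $\delta_\beta:=2-\alpha_\beta\in(0,1)$ for all $\beta$.

Choose $\eps>0$ with $2\eps<\min_\beta\delta_\beta$ and $\sum_\beta(\delta_\beta-2\eps)\ge1$. Choose phases $u_\beta\in[0,1)$ such that the intervals
\begin{equation}\label{cover}
[u_\beta+\eps,\ u_\beta+\delta_\beta-\eps],\qquad\beta=1,\dots,N,
\end{equation}
cover $\R/\mathbb Z$. Put $\gamma=2/\eps>4$ and $R(u)=u^{-\gamma u}$ for $u\ge1$. Uniformly in $u\ge1$ and $0\le t\le2$,
\begin{equation}\label{ratio}
R(u+t)/R(u)=(u+t)^{-\gamma t}(1+t/u)^{-\gamma u}\asymp u^{-\gamma t}.
\end{equation}

Fix $\beta$, and write $\alpha=\alpha_\beta$, $\delta=\delta_\beta$ and $R_i=R(i+u_\beta)$. Define
\[
\pi_\beta(z)=|z|^{-1-\alpha}\,1_{0<|z|\le1}\Bigl(1+\sum_{i\ge3}i^\gamma\,1_{[-2R_i,-R_i]}(z)\Bigr).
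\]
We call the terms of the sum \emph{bumps}. Their supports are disjoint, and $i\le\log(1/|z|)$ on the $i$-th one. Hence (\ref{density}) holds, and its lower bound gives order at least $\alpha$.

Let $\nu$ be the sum of the measures $\pi_\beta(z)\,dz$, placed on the coordinate axes of $\R^N$. Take $\mu=\sigma=0$ and $\ell(x,\beta,z)=z_\beta$. Then (A1) holds.

Consider a scale $r=R(i+u_\beta+t)$ with $t\in[\eps,\delta-\eps]$ and $i$ large. Put $q=i^\gamma$ and $\lambda=qR_i^{-\alpha}$. By (\ref{ratio}),
\[
r\asymp R_iq^{-t},\qquad R_{i+1}\asymp R_iq^{-1},\qquad2R_{i+1}<r<R_i .
\]
Since $t\alpha\le(2-\alpha)\alpha\le1$, we have $r^{-\alpha}\le C\lambda$. Therefore
\[
k_{\theta^\beta}(r)\le Cr^{-\alpha}+C\sum_{3\le j\le i}j^\gamma R_j^{-\alpha}\le C\lambda .
\]

The integrand in $\Phi_{\theta^\beta}(r)$ is bounded in absolute value by $(z/r)^2\wedge|z/r|$, and it equals $|z|/r$ for $z\le-r$. We estimate the parts of $\pi_\beta$ separately.
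\begin{itemize}
\item The stable part contributes at least $-Cr^{-\alpha}\ge-C\lambda$, because $1<\alpha<2$.
\item The bumps $j<i$ contribute a nonnegative amount.
\item The bump $i$ contributes at least $cqR_i^{1-\alpha}/r\ge c\lambda q^t$.
\item The bumps $j>i$ contribute at least
\[
-Cr^{-2}\sum_{j>i}j^\gamma R_j^\delta\ \ge\ -Cr^{-2}qR_{i+1}^\delta\ \ge\ -C\lambda q^{2t-\delta},
\]
since the ratio of consecutive terms of the sum tends to $0$.
\end{itemize}
Both $0$ and $2t-\delta$ are at most $t-\eps$. So for large $i$,
\[
\Phi_{\theta^\beta}(r)\ge c\lambda q^t>0,\qquad\frac{k_{\theta^\beta}(r)}{\Phi_{\theta^\beta}(r)}\le Cq^{-\eps}=Ci^{-2}.
\]

By (\ref{cover}), every sufficiently small $r_n$ is such a scale for some $\beta=\beta_n$ and $i=i_n$. It then lies in $[R(i_n+2),R(i_n)]$. By (\ref{ratio}), each value $i$ occurs for at most $C\log i$ indices $n$. Put $\theta_n=\theta^{\beta_n}$ and $\hat c_n=k_{\theta_n}(r_n)/\Phi_{\theta_n}(r_n)$ for large $n$, and $\hat c_n=0$ otherwise. Then (\ref{W}) holds, and
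\[
\sum_n\hat c_n\le C\sum_{i\ge3}i^{-2}\log i<\infty .
\]
Proposition \ref{prop_escape} completes the proof. \eop

\section{Conclusion}

The boundary hypothesis (E3) of \cite{Se} cannot be replaced by regularity under each constant control, even for two L\'evy martingales on a half-line. Under Assumption \ref{ass} and an exterior ball condition, the elliptic QVI is solvable without it when the normal orders $\alpha_\beta\in(1,2]$ of finitely many controls satisfy $\sum_\beta(2-\alpha_\beta)\le1$, and the constant $1$ cannot be increased. On the half-line, solvability for all data is decided by a series computed from the coefficients at the boundary point. For curved boundaries we have only shown that divergence of the corresponding series is sufficient; we do not have an exact test there.

\section{Appendix}

\begin{lemma}\label{lem_pert}
Let $\theta=(b,s,\xi)$ and $\theta'=(b',s',\xi')$ be triplets at distance $\Delta$, and let $r>0$.
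\begin{enumerate}[(i)]
\item $k_{\theta'}(2r)\le k_\theta(r)+\Delta^2/r^2$ and $U_{\theta'}(r)\le2U_\theta(r)+2\Delta^2$.
\item Suppose that $\Delta\le Ar$, and that $u\in C^2(\R)$ satisfies $|u'|\le1/r$ and $|u''|\le1/r^2$. Then
\[
|L_\theta u-L_{\theta'}u|\le A+A^2+3A\sqrt{U_\theta(r)}/r .
\]
\end{enumerate}
\end{lemma}

\textbf{Proof: } (i) If $\xi'\le-2r$, then $\xi\le-r$ or $|\xi-\xi'|\ge r$. Chebyshev's inequality gives the first bound. The second follows from $|\xi'|\wedge r\le(|\xi|\wedge r)+|\xi-\xi'|$ and $|s'|\le|s|+|s-s'|$.

(ii) The drift terms differ by at most $A$, and the diffusion terms by at most $A|s|/r+A^2/2$. Fix $y$, and put $Q(z)=u(y+z)-u(y)-zu'(y)$. Then $|Q'(z)|\le2(|z|\wedge r)/r^2$ and $|Q''|\le1/r^2$. Hence
\[
|Q(\xi')-Q(\xi)|\le\frac{2(|\xi|\wedge r)\,|\xi'-\xi|}{r^2}+\frac{|\xi'-\xi|^2}{2r^2}.
\]
By the Cauchy--Schwarz inequality, the $\nu$-integral of the right side is at most $2A\sqrt{U_\theta(r)}/r+A^2/2$. \eop

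\begin{thebibliography}{99}

\bibitem{BCI} G.~Barles, E.~Chasseigne and C.~Imbert. On the Dirichlet problem for second-order elliptic integro-differential equations. \emph{Indiana Univ. Math. J.} 57 (2008), 213--246.

\bibitem{BT} G.~Barles and E.~Topp. Existence, uniqueness and asymptotic behavior for nonlocal parabolic problems with dominating gradient terms. arXiv:1404.7804.

\bibitem{BS} E.~Bayraktar and Q.~Song. Solvability of the non-linear Dirichlet problem with integro-differential operators. arXiv:1602.06109.

\bibitem{Be} J.~Bertoin. Regularity of the half-line for L\'evy processes. \emph{Bull. Sci. Math.} 121 (1997), 345--354.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DKL} R.~Durrett, H.~Kesten and G.~Lawler. Making money from fair games. In \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}, Birkh\"auser, 1991, 255--267.

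\bibitem{GMS} R.~Gong, C.~Mou and A.~\'Swi\k{e}ch. Stochastic representations for solutions to parabolic Dirichlet problems for nonlocal Bellman equations. arXiv:1709.00193.

\bibitem{Is} K.~Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. \emph{Funkcial. Ekvac.} 36 (1993), 123--141.

\bibitem{KL} H.~Kesten and G.~F.~Lawler. A necessary condition for making money from fair games. \emph{Ann. Probab.} 20 (1992), 855--882.

\bibitem{Ma} R.~A.~Maller. Extensions of regularity for a L\'evy process. \emph{Theory Probab. Appl.} 62 (2018), 575--603.

\bibitem{Pr} W.~E.~Pruitt. The growth of random walks and L\'evy processes. \emph{Ann. Probab.} 9 (1981), 948--956.

\bibitem{Ro} B.~A.~Rogozin. Local behavior of processes with independent increments. \emph{Theory Probab. Appl.} 13 (1968), 482--486.

\bibitem{Se} R.~C.~Seydel. General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions. arXiv preprint, January 2011.

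\bibitem{Sh} E.~S.~Shtatland. On local properties of processes with independent increments. \emph{Theory Probab. Appl.} 10 (1965), 317--322.

\end{thebibliography}

\end{document}
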